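\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\pw}[1]{^{\langle #1\rangle}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{Nonlinear Wiener--Hopf Factorization and a Solvable Market with Square-Root Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An isolated order of size $Q$ displaces the price by about $Q^\delta g(t)$, with $\delta\simeq1/2$ and a slowly decaying kernel $g$. This law does not say how successive orders combine. Let $0<\delta\le1$, and let $g$ be completely monotone, vanish at infinity, and have finite initial slope. We prove that exactly one time-invariant, size-homogeneous, lower semicontinuous cost model obeys the law and lets optimal trading separate into one invertible linear forecast and a causal execution rule. We construct it from a nonlinear Wiener--Hopf factorization, $g(t)=\int_0^\infty b(s)b(t+s)^\delta ds$. The model excludes both price manipulation and transaction-triggered manipulation. In it we obtain the optimal policy and value of a risk-neutral investor explicitly, for any stationary ergodic predictor with a finite moment of order $1+1/\delta$. A pure power law $t^{-\kappa}$ factorizes exactly when $\kappa<\delta$. With square-root impact and an Ornstein--Uhlenbeck signal, the optimal trading rate is then a fractional derivative of order $(1-2\kappa)/3$ of the signal's signed square.
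\end{abstract}
\maketitle

\section{Introduction}

Acting on a return forecast moves the price, and the move persists. Two features of this impact are well documented. It is concave in order size, close to a square root \cite{Toth}, and it relaxes over many time scales, close to a shifted power law \cite{BGPW,HNT}. We summarize both by saying that an isolated order of size $Q>0$ displaces the price by $Q^\delta g(t)$ a time $t$ later. Explicit optimal policies for general signals are known when one feature is dropped, that is, for $\delta=1$ or for exponential $g$. Keeping both is identified as an open problem in Refs.~\cite{HeyCost,Fredholm}.

For $\delta\ne1$, the impact law does not define a trading problem until we say how orders combine. Applying the concavity before the memory kernel allows profitable round trips \cite{Gatheral,Lee}. Applying it afterwards excludes them \cite{Lee}, but leads to a nonlinear stochastic Fredholm equation with no known explicit solution for power-law decay \cite{Fredholm}. For linear impact, by contrast, Smerlak \cite{Smerlak} shows that the stationary problem separates: the investor computes one weighted forecast and passes it through a causal filter. He notes that this construction extends to convex costs that become pointwise after a causal change of variables. He leaves open whether general nonlinear transient impact has such a representation, and points out an obstruction at zero frequency for power-law decay.

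In this paper we show that asking for this separation determines how orders combine. Take a completely monotone kernel $g$ that vanishes at infinity and has finite initial slope. Among time-invariant, size-homogeneous, lower semicontinuous costs with impact law $Q^\delta g(t)$, exactly one separates through an invertible linear forecast. Convexity is not assumed. We obtain this market from a nonlinear analogue of spectral factorization, for which we give a necessary and sufficient existence condition. The market has no profitable round trips, and its cheapest buy programs never sell. It reduces to the linear propagator model at $\delta=1$ and to the model of Alfonsi, Fruth, and Schied \cite{AFS} for exponential decay.

We then solve the stationary risk-neutral problem in this market. The predictor must be ergodic and have a finite moment of order $1+1/\delta$, but it need not be Gaussian or Markov. The optimal policy is a linear forecast, followed by a signed power and a causal filter. One centering constant removes the zero-frequency obstruction. The solution also shows which conclusions of the quadratic theory survive. Rankings of Gaussian signals carry over once the decay exponent is changed. The bound on value at fixed predictor variance fails for every $\delta<1$.

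The closest explicit solution is that of Hey, Mastromatteo, Muhle-Karbe, and Webster \cite{Hey}, who treat concave impact with exponential decay by pointwise maximization and discuss several decay scales. Linear impact with signals is solved in Refs.~\cite{GP,AJN,Smerlak}, and monotonicity of linear execution schedules is proved in Refs.~\cite{ASS,GSS}. Other concave models with memory appear in Refs.~\cite{Donier,Resistance}, and Ref.~\cite{Brokmann} approximates nonlinear policies by linear ones. Our final pointwise maximization is that of Refs.~\cite{Hey,Smerlak}. To our knowledge, the factorization for $\delta<1$, the resulting market for nonexponential decay, and its uniqueness are new.

Section~\ref{sec:general} states the four theorems. Section~\ref{sec:explicit} works out examples, Sec.~\ref{sec:value} compares signals, and Sec.~\ref{sec:scope} describes the limits of the results. The proofs are in the appendices.

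\section{Nonlinear trading filters}\label{sec:general}

In this section we factorize the decay kernel and build a market from the factor. We then characterize this market and solve its stationary trading problem.

\subsection{The impact law}

Throughout, $0<\delta\le1$, and
\[
p=1+\delta,\qquad q=1+1/\delta
\]
are conjugate exponents. Square-root impact has $p=3/2$ and $q=3$. We write $x\pw{a}=\operatorname{sgn}(x)|x|^a$ for signed powers and $\tilde f(r)=\int_0^\infty e^{-rt}f(t)dt$ for Laplace transforms. Kernels vanish at negative lags.

\paragraph{Positions.}
As in Ref.~\cite{Smerlak}, exposure bleeds at a rate $\beta>0$. Trading at rate $u$ gives the position $\pi=e_\beta*u$, where $e_\beta(t)=e^{-\beta t}$ for $t\ge0$. Ordinary holdings, $\beta=0$, are discussed in Sec.~\ref{sec:scope}.

\paragraph{Decay.}
A block of size $Q$, traded at time zero in a quiet market, should produce the displacement
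\begin{equation}\label{eq:law}
I_t=Q\pw{\delta}g(t),\qquad g(t)=\int_{(0,\infty)}e^{-rt}\mu(dr).
\end{equation}
We always assume that $\mu$ is a nonzero positive measure and that $g(t)<\infty$ for $t>0$. Equivalently, $g\neq0$ is completely monotone and vanishes at infinity. We call $g$ \emph{regular} if $|g'(0+)|<\infty$. Regular kernels are bounded. They include positive sums of exponentials and all shifted power laws $\gamma(t+\tau)^{-\kappa}$ with $\gamma,\tau,\kappa>0$.

\subsection{Nonlinear Wiener--Hopf factorization}

A \emph{factor} of $g$ is a nonnegative, nonincreasing function $b$ on $(0,\infty)$, integrable near zero, such that
\begin{equation}\label{eq:factor}
g(t)=\int_0^\infty b(s)\,b(t+s)^\delta\,ds,\qquad t>0.
\end{equation}
At $\delta=1$ this is spectral factorization. For $\delta<1$ the right side is the covariation of a $p$-stable moving average \cite{ST}, and the Fourier transform no longer solves the equation.

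\begin{theorem}[Factorization]\label{thm:factor}
The kernel $g$ has a factor if and only if
\begin{equation}\label{eq:criterion}
\int_0^1g(t)^{1/\delta}dt<\infty.
\end{equation}
There is at most one factor if $g$ is bounded or a pure power law. Every factor satisfies
\begin{equation}\label{eq:EL}
b(t)^\delta=\int\frac{e^{-rt}}{\tilde b(r)}\,\mu(dr),
\end{equation}
and is therefore positive, strictly decreasing, and log-convex. Moreover, $b\in L^p(1,\infty)$ and $\int_0^\infty b^p=g(0+)$. A factor is bounded if $g$ is regular, and it is integrable if and only if $g^{1/\delta}$ is.
\end{theorem}

Log-convexity gives a stable inverse. We show in Appendix~\ref{app:factor} that there is a finite signed measure $h$ on $[0,\infty)$ with
\begin{equation}\label{eq:h}
h*b=e_\beta,\qquad \tilde h(r)=\frac1{(r+\beta)\tilde b(r)}.
\end{equation}
This measure will supply both the forecast weights and the execution filter.

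\subsection{The market defined by a factor}

For trades that start at time zero, define the price impact by
\begin{equation}\label{eq:impact}
I_t=\int_t^\infty b(s-t)\,Y_t(s)\pw{\delta}\,ds,\qquad
Y_t(s)=\int_0^tb(s-\tau)u_\tau\,d\tau.
\end{equation}
One can read this as a dealer market, in the spirit of Ref.~\cite{GP}. Dealers absorb each trade, unwind it along the profile $b$, and pay a running cost $|y|^p/p$ on their aggregate inventory $y=b*u$. Then $Y_t(s)$ is the inventory that trades made before $t$ will leave at time $s$, and $I_t$ is the cost of carrying one more unit.

A single block gives $Y_t=Qb$, so \eqref{eq:factor} is exactly the impact law \eqref{eq:law}. At $\delta=1$, Eq.~\eqref{eq:impact} becomes the linear propagator $I=g*u$.

\begin{theorem}[Absence of manipulation]\label{thm:cost}
Let $b$ be a factor of $g$, and let $T>0$.
\begin{enumerate}
\item[(i)] For every nonzero $u\in L^p(0,T)$, extended by zero,
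\begin{equation}\label{eq:cost}
\int_0^TI_tu_t\,dt=\frac1p\int_0^\infty|(b*u)_s|^p\,ds>0.
\end{equation}
\item[(ii)] Let $g$ be bounded and $Q>0$. Among finite signed measures $u$ on $[0,T]$ with total mass $Q$, the cost $\|b*u\|_p^p/p$ has a unique minimizer, and this minimizer is nonnegative.
\end{enumerate}
\end{theorem}

In part (ii) we have $b\in L^p$, so the cost assigned to a measure is the limit of the costs of its mollifications. Part (i) excludes price manipulation \cite{Gatheral}. Part (ii) excludes transaction-triggered manipulation \cite{ASS}.

\subsection{Uniqueness of the separating market}

Many models obey \eqref{eq:law}. To compare them, call a \emph{market} any cost functional $\Phi:L^p(\R)\to[0,\infty]$ on position paths that is lower semicontinuous, invariant under time shifts, and homogeneous in size:
\[
\Phi(0)=0,\qquad \Phi(\lambda\pi)=|\lambda|^p\Phi(\pi)\quad(\lambda\ne0).
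\]
A unit block at time zero creates the position $e_\beta$. The market \emph{obeys the impact law} if $\Phi(e_\beta)<\infty$ and a later marginal trade pays $g(t)$:
\begin{equation}\label{eq:marginal}
\frac d{d\varepsilon}\Phi\bigl(e_\beta+\varepsilon e_\beta(\cdot-t)\bigr)\Big|_{\varepsilon=0}=g(t),\qquad t>0.
\end{equation}
By homogeneity, this is \eqref{eq:law} for every $Q\neq0$.

We test separation on deterministic signals only. A market is \emph{separating} if one can choose a maximizer $\pi[\alpha]$ of $\int\alpha_t\pi_tdt-\Phi(\pi)$ for each $\alpha\in L^q(\R)$, and a finite signed measure $h$ on $[0,\infty)$, so that the forecast $z_t=\int\alpha_{t+s}h(ds)$ has two properties.
\begin{enumerate}
\item[(S1)] \emph{Sufficiency.} If two signals have the same forecast before time $t$, their chosen positions agree before time $t$.
\item[(S2)] \emph{Invertibility.} For every bounded interval $[s,t]$, some signal that vanishes after $t$ has forecast $1_{[s,t]}$.
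\end{enumerate}
Equalities are understood almost everywhere. Condition (S1) allows any nonlinear, history-dependent execution rule. Condition (S2) plays the role of causal invertibility of a spectral factor. The weights $h$ are arbitrary in this definition.

\begin{theorem}[Uniqueness]\label{thm:unique}
For every regular kernel $g$, exactly one separating market obeys the impact law. With $b$ the factor of $g$ and $h$ given by \eqref{eq:h}, it is
\begin{equation}\label{eq:Phi}
\Phi(h*y)=\frac1p\int_\R|y_t|^pdt,\qquad y\in L^p(\R),
\end{equation}
with $\Phi=\infty$ on all other paths.
\end{theorem}

Since $e_\beta*u=h*(b*u)$, the cost of a trading schedule in this market is \eqref{eq:cost}. In particular, it does not depend on $\beta$.

\subsection{The stationary solution}

We work on a probability space with a continuous, ergodic, measure-preserving time shift and a shift-covariant filtration $(\F_t)$. The drift $\alpha_t$ of the unimpacted price is stationary and adapted, with $\E|\alpha_0|^q<\infty$. A trading rate is admissible if it is stationary and adapted, with $\E|u_0|^p<\infty$. The investor maximizes expected earnings net of long-run impact costs:
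\begin{equation}\label{eq:objective}
J(u)=\E[\alpha_0\pi_0]-\mathcal C(u),\qquad
\mathcal C(u)=\limsup_{T\to\infty}\frac1T\,\E\int_0^TI_tu_t\,dt.
\end{equation}

\begin{theorem}[Optimal policy and value]\label{thm:policy}
Let $b$ be a factor of $g$, with impact \eqref{eq:impact}, and define
\begin{equation}\label{eq:forecast}
z_t=\int_{[0,\infty)}\E[\alpha_{t+s}\mid\F_t]\,h(ds).
\end{equation}
Set $c=0$ if $\int_0^\infty g^{1/\delta}<\infty$. Otherwise let $c$ be the unique solution of $\E[(z_0-c)\pw{1/\delta}]=0$. Then
\begin{equation}\label{eq:value}
v^\star:=\sup_uJ(u)=\frac1q\,\E|z_0-c|^q,
\end{equation}
and the positions of every maximizing sequence converge in $p$th mean to
\begin{equation}\label{eq:policy}
\pi^\star=h*(z-c)\pw{1/\delta}.
\end{equation}
\end{theorem}

As in the quadratic problem, $\pi^\star$ can be too rough to have an ordinary trading rate. The constant $c$ appears because, when $b$ is not integrable, no stationary flow of finite cost can give the dealer inventory a nonzero mean. It vanishes when $z_0$ has a symmetric law.

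\section{Explicit solutions}\label{sec:explicit}

In this section we evaluate the solution for exponential, multi-exponential, and power-law decay.

\subsection{Exponentially decaying forecasts}

Suppose that $\alpha_0$ has a symmetric law and that $\E[\alpha_{t+s}\mid\F_t]=e^{-\theta s}\alpha_t$, with $\theta>0$. This covers Ornstein--Uhlenbeck (OU) signals. It also covers signals that are redrawn at Poisson rate $\theta$ from any symmetric law with a finite $q$th moment. Then $z=\tilde h(\theta)\alpha$ and $c=0$, so
\begin{equation}\label{eq:markov}
\pi^\star=\tilde h(\theta)^{1/\delta}\,h*\alpha\pw{1/\delta},\qquad
v^\star=\frac{\E|\alpha_0|^q}{q\,[(\theta+\beta)\tilde b(\theta)]^q}.
\end{equation}

\subsection{One or several decay scales}

\paragraph{One scale.}
For $g(t)=\gamma e^{-\delta\rho t}$, the factor is $b(t)=(p\rho\gamma)^{1/p}e^{-\rho t}$. Equation~\eqref{eq:impact} becomes $I=\gamma(e_\rho*u)\pw{\delta}$, the model of Ref.~\cite{AFS}. As $\beta\downarrow0$, the value \eqref{eq:markov} tends to the steady-state value given in Ref.~\cite{HeyCost}.

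\paragraph{Several scales.}
For square-root impact and $g(t)=\sum_{j=1}^n\mu_je^{-r_jt}$, Eq.~\eqref{eq:EL} gives
\begin{equation}\label{eq:multi}
b(t)=\Bigl(\sum_jx_je^{-r_jt}\Bigr)^2,\qquad
x_j\sum_{k,l}\frac{x_kx_l}{r_j+r_k+r_l}=\mu_j.
\end{equation}
The positive weights $x_j$ are computed once, by the convex minimization \eqref{eq:program}, and do not depend on the signal. The factor contains at most $n(n+1)/2$ exponentials, so the filter $\tilde h$ is rational.

Adding two one-scale markets with $r_1\ne r_2$ gives the same impact law as \eqref{eq:multi} with $n=2$, but a different market. To see this, consider the marginal total cost of a small trade placed a time $t$ \emph{before} a unit block. In the sum it is $\mu_1e^{-2r_1t}+\mu_2e^{-2r_2t}$. In our market it is $\int_0^\infty b(s)^{1/2}b(t+s)ds$, which contains $e^{-(r_1+r_2)t}$ with a positive coefficient. By Theorem~\ref{thm:unique}, the sum is not separating.

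\subsection{Fractional trading under power-law decay}

For $g(t)=\gamma t^{-\kappa}$, condition \eqref{eq:criterion} reads $\kappa<\delta$. A beta integral then gives the factor
\begin{equation}\label{eq:power}
b(t)=\frac{\chi\,t^{-\nu}}{\Gamma(1-\nu)},\qquad
\nu=\frac{1+\kappa}{1+\delta},\qquad
\chi=\Gamma(1-\nu)\left[\frac{\gamma}{\mathrm B(1-\nu,\kappa)}\right]^{1/p}.
\end{equation}
It is the pointwise limit of the factors of $\gamma(t+\tau)^{-\kappa}$ as $\tau\downarrow0$ (Appendix~\ref{app:factor}). Since $\tilde b(r)=\chi r^{\nu-1}$, Eq.~\eqref{eq:markov} becomes
\begin{equation}\label{eq:fractional}
(\partial_t+\beta)\pi^\star=\frac1{\chi^q}\left(\frac{\theta^{1-\nu}}{\theta+\beta}\right)^{1/\delta}
\partial_t^{1-\nu}\bigl[\alpha\pw{1/\delta}\bigr],\qquad
v^\star=\frac{\E|\alpha_0|^q}{q}\left(\frac{\theta^{1-\nu}}{\chi(\theta+\beta)}\right)^q.
\end{equation}
The left side is the trading rate, understood as a distribution. At $\delta=1$ we recover the fractional policy of Ref.~\cite{Smerlak}. At $\delta=1/2$ the investor differentiates $\alpha|\alpha|$ to the order $(1-2\kappa)/3$.

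\section{The value of signals under concave impact}\label{sec:value}

We now use Theorem~\ref{thm:policy} to revisit the signal comparisons of Ref.~\cite{Smerlak}. All statements in this section concern the market \eqref{eq:impact}.

\subsection{Gaussian signals}

Let the predictor be centered and Gaussian, and let the information be its own past. Then $z$ is centered and Gaussian. With $N$ a standard normal variable,
\begin{equation}\label{eq:gaussian}
v^\star=\frac{\E|N|^q}{q}\,(2v_2)^{q/2},\qquad v_2=\tfrac12\E z_0^2.
\end{equation}
Here $v_2$ is the value in a quadratic market with the same forecast weights $h$. For the power law \eqref{eq:power}, that market is the fractional market of Ref.~\cite{Smerlak} with exponent $\nu$. Its rankings of ergodic Gaussian signals therefore carry over, including the ordering of Mat\'ern predictors by smoothness at optimized speed.

The equivalent quadratic market does not have the observed decay. Its kernel falls with the exponent
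\[
2\nu-1=\kappa+\frac{(1-\delta)(1+\kappa)}{1+\delta}.
\]
For the purpose of ranking Gaussian signals, concavity thus acts as a shortening of market memory.

\subsection{Signal speed}

Fix the law of $\alpha_0$ and vary $\theta$. The value \eqref{eq:fractional} is largest at
\begin{equation}\label{eq:speed}
\theta^\star=\beta\,\frac{\delta-\kappa}{1+\kappa}.
\end{equation}
For $\kappa=0.2$, this is $2\beta/3$ under linear impact and $\beta/4$ under square-root impact.

For a general kernel, \eqref{eq:markov} tends to zero as $\theta\downarrow0$ exactly when $\int_0^\infty g^{1/\delta}=\infty$. For a shifted power law this means $\kappa\le\delta$. When $1/2<\kappa\le1$, very slow signals are therefore worthless under linear impact but keep a positive value under square-root impact.

\subsection{Intermittent signals}

Under quadratic costs with friction bounded below, the predictor variance bounds the value \cite{Smerlak}. For $\delta<1$ there is no such bound, because \eqref{eq:markov} is proportional to a moment of order $q>2$.

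For example, take $\delta=1/2$, fix the variance and $\theta$, and use a symmetric two-valued signal as the reference. An OU signal is worth $\sqrt{8/\pi}\simeq1.60$ times as much. A symmetric three-valued signal that is nonzero a fraction $\phi$ of the time is worth $\phi^{-1/2}$ times as much. All three have the same spectrum and the same value under linear impact.

\section{Scope and extensions}\label{sec:scope}

\paragraph{Ordinary holdings.}
Let $\beta=0$, and assume that $s\mapsto\|\E[\alpha_s\mid\F_0]\|_q$ is integrable on $(0,\infty)$. A unit trade at time $t$ earns $A_t=\int_0^\infty\E[\alpha_{t+s}\mid\F_t]ds$, so the objective is $\E[A_0u_0]-\mathcal C(u)$. For any $\rho>0$, Fubini's theorem gives $A_t=\int_0^\infty e^{-\rho s}\E[\alpha_{t+s}+\rho A_{t+s}\mid\F_t]ds$. The problem is therefore \eqref{eq:objective} with bleeding rate $\rho$ and predictor $\alpha+\rho A$, and Theorem~\ref{thm:policy} gives its value and trades.

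\paragraph{Other costs and other markets.}
We have not solved the problem with an inventory penalty or a bid--ask spread. Nor do we solve the model of Ref.~\cite{Fredholm}, which combines orders by another rule. Theorem~\ref{thm:unique} singles out \eqref{eq:impact} by a structural property. Whether real orders combine in this way is an empirical question, and the model makes it testable: once $\delta$ and $g$ are measured on isolated orders, the cost of every sequence of orders is fixed.

\paragraph{Singular kernels.}
Theorem~\ref{thm:unique} is proved for regular kernels. Among unbounded kernels, we have proved uniqueness of the factor only for pure power laws. Theorems~\ref{thm:cost}(i) and~\ref{thm:policy} hold for every factor.

\section{Conclusion}

The separation of forecasting from execution is compatible with square-root impact and long memory. For regular completely monotone decay, it selects a single size-homogeneous market, and that market is free of manipulation. A risk-neutral investor in it solves one deterministic equation for the factor $b$ and can then trade any signal covered by Theorem~\ref{thm:policy} explicitly. Under square-root impact, value is set by the third absolute moment of the forecast, so intermittency matters alongside speed and smoothness.

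\appendix

\section{Proof of the factorization theorem}\label{app:factor}

In this appendix we prove Theorem~\ref{thm:factor} and construct the measure $h$. We write
\[
a=b^\delta,\qquad B(t)=\int_0^tb,\qquad (\mathsf B^*w)(t)=\int_0^\infty b(s)w(t+s)ds.
\]

\subsection{An inversion formula}

We use two classical facts \cite[Chaps.~5 and 11]{SSV}. Let $b\ne0$ be nonnegative, nonincreasing, integrable near zero, and vanishing at infinity. First, there is a positive measure $U$ on $[0,\infty)$ with $b*U=1$ almost everywhere on $(0,\infty)$. It is the potential measure of the Bernstein function $r\tilde b(r)$, so $r\tilde U(r)=1/\tilde b(r)$. Second, if $b$ is also log-convex, then $U$ consists of an atom $k_1\ge0$ at zero and a nonincreasing density $U_1$.

\begin{lemma}\label{lem:inverse}
(a) If $w$ is integrable, then $\int(\mathsf B^*w)(t+s)U(ds)=\int_t^\infty w$.

(b) Suppose that $w$ decreases to zero on $(T,\infty)$ and that $m=\mathsf B^*w$ is finite there. Then $m$ is locally absolutely continuous and decreases to zero on $(T,\infty)$, and $w(t)=-\int m'(t+s)U(ds)$ for almost every $t>T$.
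\end{lemma}

\begin{proof}
Part (a) follows from Fubini's theorem and $b*U=1$. For (b), let $\sigma=-dw$ and $\rho(t)=\int_{(t,\infty)}b(s-t)\sigma(ds)$. Tonelli's theorem gives $m(t)=\int_t^\infty\rho$. It also gives $\int\rho(t+s)U(ds)=\sigma((t,\infty))=w(t)$ for almost every $t>T$.
\end{proof}

When $\delta=1$, part (b) applied to \eqref{eq:factor} is a form of Vigon's equation \cite{Vigon}, and the Laplace transform of \eqref{eq:EL} is Chandrasekhar's $H$-equation \cite{Chandra}.

\subsection{Properties of a factor}

Let $b$ be a factor. Monotonicity gives
\begin{equation}\label{eq:tail}
\int_t^\infty b^p\le g(t),
\end{equation}
so $b$ vanishes at infinity. Monotone convergence in \eqref{eq:factor} gives $\int_0^\infty b^p=g(0+)$.

Monotonicity also gives $g(t/2)\ge B(t/2)a(t)\ge B(t)a(t)/2$. Hence $B^{1/\delta}B'\le[2g(t/2)]^{1/\delta}$, and integration yields
\begin{equation}\label{eq:head}
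B(t)^q\le q\,2^q\int_0^{t/2}g^{1/\delta}.
\end{equation}
In the other direction, splitting \eqref{eq:factor} at $s=L$ gives
\[
g(t)\le B(L)\,b(t)^\delta+g(L).
\]
Taking $L=1$ shows that \eqref{eq:criterion} is necessary. Letting $L\to\infty$ shows that $g^{1/\delta}$ is integrable if $b$ is, and \eqref{eq:head} gives the converse.

Lemma~\ref{lem:inverse}(b), with $w=a$ and $m=g$, gives $a(t)=\int e^{-rt}r\tilde U(r)\mu(dr)$ almost everywhere. Both sides are monotone and the right side is continuous, so \eqref{eq:EL} holds everywhere. Laplace transforms of positive measures are log-convex, and so are their positive powers.

Finally, $\tilde b(r)\ge b(1)(1-e^{-r})/r$, so $1/\tilde b(r)\le C(1+r)$. If $g$ is regular, then $\int(1+r)\mu(dr)<\infty$, and \eqref{eq:EL} shows that $b$ is bounded.

\subsection{Existence}

First let $g(t)=\sum_{j=1}^n\mu_je^{-r_jt}$ with $\mu_j>0$. Borrowing a device from matrix scaling \cite{MO}, we minimize
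\begin{equation}\label{eq:program}
\frac1q\int_0^\infty\Bigl(\sum_jx_je^{-r_jt}\Bigr)^qdt-\sum_j\mu_j\log x_j
\end{equation}
over $x\in(0,\infty)^n$. The integral is at least $\sum_jx_j^q/(qr_j)$. The objective therefore diverges at the boundary and at infinity, and a minimizer exists. Put $a(t)=\sum_jx_je^{-r_jt}$ and $b=a^{q-1}=a^{1/\delta}$. The first-order conditions are $x_j\tilde b(r_j)=\mu_j$. Thus $\mathsf B^*a=g$, and $b$ is a factor.

Now let $g$ satisfy \eqref{eq:criterion}. Discard the rates above $n$ and round the others up to multiples of $1/n$. This gives finite sums $g_n\le g$ that converge pointwise to $g$. Their factors $b_n$ satisfy \eqref{eq:tail} and \eqref{eq:head} with $g$ on the right side, and $b_n(t)\le B_n(t)/t$. By Helly's theorem, a subsequence converges pointwise to a nonincreasing function $b$. By Fatou's lemma, $b$ obeys the same bounds.

Fix $t>0$ and consider $g_n(t)=\int_0^\infty b_n(s)b_n(t+s)^\delta ds$. The range $s<\varepsilon$ contributes at most $B_n(\varepsilon)b_n(t)^\delta$, and the range $s>L$ at most $g(L)$. Both bounds tend to zero uniformly in $n$ as $\varepsilon\downarrow0$ and $L\to\infty$. On $[\varepsilon,L]$ we use bounded convergence. Hence $b$ is a factor of $g$.

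\subsection{Uniqueness}

\paragraph{Bounded kernels.}
Let $b_1,b_2$ be factors. Both lie in $L^p$, so $\int a_ib_j$ is finite by H\"older's inequality. By \eqref{eq:EL} it equals $\int(\tilde b_j/\tilde b_i)d\mu$. Therefore
\[
\int_0^\infty(b_1^\delta-b_2^\delta)(b_1-b_2)\,dt
=-\int\frac{(\tilde b_1-\tilde b_2)^2}{\tilde b_1\tilde b_2}\,d\mu\le0.
\]
The integrand on the left is positive wherever $b_1\ne b_2$, so $b_1=b_2$.

\paragraph{Pure power laws.}
Here the separate integrals diverge, and we insert a weight. Let $b_*$ be the factor \eqref{eq:power}, and let $b$ be any factor. Equation~\eqref{eq:head} gives $b\le Cb_*$, and \eqref{eq:EL} then gives $b\ge b_*/C'$. Thus $\eta=\tilde b/\tilde b_*$ is bounded above and away from zero. Put
\[
d=b-b_*,\qquad F(x)=x-1-\log x,\qquad E(r)=\tilde b_*(r)F(\eta(r)).
\]
Convexity gives $F'(x)(x-x')\ge F(x)-F(x')$. For $r'\ge r$, write
\[
\tilde d(r)-\tilde d(r')=[\tilde b_*(r)-\tilde b_*(r')][\eta(r)-1]+\tilde b_*(r')[\eta(r)-\eta(r')].
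\]
Applying the convexity inequality to each term, with $F(1)=0$, we obtain
\begin{equation}\label{eq:entropy}
F'(\eta(r))\,[\tilde d(r)-\tilde d(r')]\ge E(r)-E(r').
\end{equation}

The weight $\omega(t)=[t/(1+t)]^{\nu\delta}$ is a composition of Bernstein functions and increases from $0$ to $1$. Hence $\omega=1-\tilde\Lambda$ for a probability measure $\Lambda$ on $(0,\infty)$. Let $M(dr)=\mu(dr)/\tilde b_*(r)$, whose Laplace transform is $a_*=b_*^\delta$. The measure $M-M*\Lambda$ has transform $\omega a_*\propto(1+t)^{-\nu\delta}$, so it is positive and finite.

By \eqref{eq:EL}, $a(t)-a_*(t)=-\int e^{-rt}F'(\eta(r))M(dr)$. Since $\int\omega a_*b_*<\infty$, Fubini's theorem and \eqref{eq:entropy} give
\begin{align*}
\int_0^\infty\omega\,(a-a_*)(b-b_*)\,dt
&=-\int F'(\eta(r))\int[\tilde d(r)-\tilde d(r+\lambda)]\,\Lambda(d\lambda)\,M(dr)\\
&\le\liminf_{R\to\infty}\int_{(0,R]}\int[E(r+\lambda)-E(r)]\,\Lambda(d\lambda)\,M(dr).
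\end{align*}
In the first term, the pairs with $r+\lambda\le R$ contribute $\int_{(0,R]}E\,d(M*\Lambda)$. This is at most the finite subtracted term $\int_{(0,R]}E\,dM$. The remaining pairs have total weight $(M-M*\Lambda)((0,R])$, which is bounded, and on them $E(r+\lambda)\le C\tilde b_*(R)\to0$. The left side is therefore nonpositive, and $b=b_*$. This completes the proof of Theorem~\ref{thm:factor}. \qed

The compactness argument used for existence also applies to the kernels $\gamma(t+\tau)^{-\kappa}\le\gamma t^{-\kappa}$. With uniqueness, it shows that their factors converge to $b_*$ as $\tau\downarrow0$.

\subsection{The forecast weights}

A factor is log-convex, so $U$ has a nonincreasing density $U_1$. With $k_0=U_1(\infty)$ and $n=-dU_1$,
\begin{equation}\label{eq:psi}
\psi(r):=\frac1{\tilde b(r)}=r\tilde U(r)=k_0+k_1r+\int_{(0,\infty)}(1-e^{-rs})\,n(ds).
\end{equation}
The functions $1/(r+\beta)$ and $r/(r+\beta)$ are transforms of finite signed measures. The function $(1-e^{-rs})/(r+\beta)$ is the transform of $e_\beta-e_\beta(\cdot-s)$, whose $L^1$ norm $2(1-e^{-\beta s})/\beta$ is $n$-integrable. Hence $\psi(r)/(r+\beta)$ is the transform of a finite signed measure $h$, which proves \eqref{eq:h}.

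\section{Absence of manipulation}\label{app:cost}

In this appendix we prove Theorem~\ref{thm:cost}.

\subsection{The cost identity}

Since $b\in L^1+L^p$ and $u\in L^1\cap L^p$, we have $b*|u|\in L^p$. For almost every $s$, the map $t\mapsto Y_t(s)$ is absolutely continuous on $[0,s]$, with derivative $b(s-t)u_t$. The chain rule gives
\[
\frac1p|(b*u)_s|^p=\int_0^sb(s-t)\,Y_t(s)\pw{\delta}u_t\,dt.
\]
Integrating over $s$ gives \eqref{eq:cost}. The same identity for $|u|$ justifies exchanging the integrals. The cost is strictly positive because $\tilde b\tilde u$ does not vanish identically.

\subsection{Optimal execution}

Let $g$ be bounded, so that $b\in L^p$. We first minimize over nonnegative measures and then show that the sign constraint does not bind.

For each $w\in L^q$, the function $\mathsf B^*w$ is continuous. The cost is therefore lower semicontinuous under weak convergence of measures, and it has a minimizer $u$ among nonnegative measures of mass $Q$ on $[0,T]$. Put $y=b*u$, $w=y^\delta$, and $m=\mathsf B^*w$. The first-order condition says that, for some constant $m_0$, we have $m\ge m_0$ on $[0,T]$, with equality on the support of $u$.

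After the last point of the support, $w$ and $m$ decrease strictly to zero. That point must therefore be $T$, and $m(T)=m_0$. Define
\[
\rho=-m'\,1_{(T,\infty)}\ge0,\qquad \bar w(t)=\int\rho(t+s)\,U(ds),\quad t>0.
\]
Lemma~\ref{lem:inverse}(b) gives $\bar w=w$ almost everywhere on $(T,\infty)$. On $(0,T)$ we have $\bar w(t)=\int_T^\infty U_1(s-t)\rho(s)ds$, which is nondecreasing. By Tonelli's theorem,
\[
(\mathsf B^*\bar w)(t)=\int_t^\infty\rho=m_0,\qquad0\le t\le T.
\]
In particular, $\bar w$ is integrable on $(0,T)$.

Now $\mathsf B^*(w-\bar w)\ge0$ on $[0,\infty)$, so Lemma~\ref{lem:inverse}(a) gives $\int_t^T\bar w\le\int_t^Tw$ for every $t\in[0,T]$. For $k\ge0$, the set of points of $(0,T)$ where $\bar w>k$ is empty or an interval ending at $T$. Hence
\[
\int_0^T(\bar w-k)_+\,dt\le\int_0^T(w-k)_+\,dt.
\]
Integrating against $k^{q-2}dk$, as in the classical majorization argument, gives $\|\bar w\|_q\le\|w\|_q$. On the other hand,
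\[
\int_0^\infty\bar w\,y=\int\mathsf B^*\bar w\,du=m_0Q=\int m\,du=\int_0^\infty w\,y=\|w\|_q\|y\|_p.
\]
The equality case of H\"older's inequality forces $\bar w=w$. Thus $m=m_0$ on all of $[0,T]$.

The first variation of the cost now vanishes in every signed direction of zero mass. By convexity, $u$ is optimal among signed measures. It is unique because $\|\cdot\|_p^p$ is strictly convex and $u\mapsto b*u$ is injective. \qed

\section{Separating markets}\label{app:unique}

In this appendix we prove Theorem~\ref{thm:unique}. We write $\mathsf Hy=h*y$ on $L^p(\R)$ and $\langle\alpha,\pi\rangle=\int\alpha_t\pi_tdt$. The forecast of $\alpha$ is $\mathsf H^*\alpha$. Step functions are finite combinations of indicators of bounded intervals.

\subsection{The market \eqref{eq:Phi} is separating}

The factor of a regular kernel is bounded and lies in $L^p$. Since $q\ge p$, it also lies in $L^q$. Let $z=1_{[s,t]}$ and $A=\mathsf B^*z$. The signal
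\[
\alpha=\beta A-A'=\beta A+b(t-\cdot)-b(s-\cdot)
\]
lies in $L^q$ and vanishes after $t$. Since $h*b=e_\beta$, we have $(\mathsf H^*A)_\tau=\int_0^\infty e^{-\beta x}z_{\tau+x}dx$, and so $\mathsf H^*\alpha=z$. This proves (S2).

It follows that $\mathsf H^*$ has dense range. Thus $\mathsf H$ is injective and \eqref{eq:Phi} is well defined. It is homogeneous and shift invariant, and it is lower semicontinuous because closed balls of $L^p$ are weakly compact. Since $e_\beta=\mathsf Hb$, Eq.~\eqref{eq:marginal} reduces to \eqref{eq:factor}. Pointwise maximization gives $\pi[\alpha]=\mathsf H(\mathsf H^*\alpha)\pw{1/\delta}$, which satisfies (S1).

\subsection{There is no other}

Let $\Phi$ be any separating market that obeys the impact law, with forecast weights $h$. The optimal position is a subgradient of the value. We show that if this subgradient is causal, the value must be additive in time.

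\paragraph{Step 1: the value functional.}
The value $V(\alpha)=\max_\pi[\langle\alpha,\pi\rangle-\Phi(\pi)]$ is finite, convex, and lower semicontinuous on $L^q$, hence continuous. It is nonnegative and shift invariant, and $V(\lambda\alpha)=|\lambda|^qV(\alpha)$. Since $\pi[\alpha]$ is a subgradient at $\alpha$,
\begin{equation}\label{eq:envelope}
V(\alpha+\alpha')-V(\alpha)=\int_0^1\langle\alpha',\pi[\alpha+\lambda\alpha']\rangle\,d\lambda.
\end{equation}

If $V(\alpha)=0$, homogeneity shows that $\alpha$ annihilates every path of finite cost. These include all shifts of $e_\beta$, so $\alpha=0$. If $\mathsf H^*\alpha=0$, then (S1) gives $\pi[\lambda\alpha]=\pi[0]$ for every real $\lambda$. By \eqref{eq:envelope}, $V(\lambda\alpha)$ is then linear in $\lambda$, and being nonnegative it vanishes. Thus $\mathsf H^*$ is injective.

By (S2), every step function $z$ is therefore the forecast of exactly one signal $\alpha^z$. The map $z\mapsto\alpha^z$ is linear and commutes with shifts. If $z$ vanishes after $t$, so does $\alpha^z$.

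\paragraph{Step 2: additivity.}
Let $z^-$ and $z^+$ be step functions supported before and after $t$, respectively, with signals $\alpha^-$ and $\alpha^+$. By (S1), the positions $\pi[\alpha^++\lambda\alpha^-]$ and $\pi[\lambda\alpha^-]$ agree before $t$. Since $\alpha^-$ vanishes after $t$, Eq.~\eqref{eq:envelope} gives
\[
V(\alpha^++\alpha^-)=V(\alpha^+)+V(\alpha^-).
\]
The value of the forecast $1_{[0,\tau]}$ is thus a positive additive function of $\tau$, hence proportional to $\tau$. By additivity and homogeneity, $V(\alpha^z)$ is a fixed positive multiple of $\|z\|_q^q$. We rescale $h$ so that the multiple is $1/q$.

The closure of the signals $\alpha^z$ is a closed, shift-invariant subspace of $L^q$. It is therefore stable under $\mathsf H^*$. It then contains every step function $z=\mathsf H^*\alpha^z$, so it is all of $L^q$. By continuity and differentiation,
\[
V(\alpha)=\frac1q\|\mathsf H^*\alpha\|_q^q,\qquad
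\pi[\alpha]=\mathsf H(\mathsf H^*\alpha)\pw{1/\delta},\qquad\alpha\in L^q.
\]

\paragraph{Step 3: the cost.}
For every step function $z$ we have $\Phi(\pi)\ge\langle\alpha^z,\pi\rangle-\|z\|_q^q/q$. If $\Phi(\pi)<\infty$, the linear form $z\mapsto\langle\alpha^z,\pi\rangle$ is thus bounded in the $L^q$ norm. It equals $\langle z,y\rangle=\langle\alpha^z,\mathsf Hy\rangle$ for some $y\in L^p$. By density, $\pi=\mathsf Hy$ and $\Phi(\pi)\ge\|y\|_p^p/p$. This $y$ is unique because $\mathsf H^*$ has dense range.

If $y$ is a step function, then $\mathsf Hy$ is the maximizer for the forecast $y\pw{\delta}$, so $\Phi(\mathsf Hy)=\|y\|_p^p/p$. Lower semicontinuity gives $\Phi(\mathsf Hy)\le\|y\|_p^p/p$ for every $y\in L^p$. Hence $\Phi$ has the form \eqref{eq:Phi}.

\paragraph{Step 4: the weights.}
Since $\Phi(e_\beta)<\infty$, we have $e_\beta=\mathsf Hb$ for some $b\in L^p(\R)$. For step functions $z$ supported before zero, $\langle z,b\rangle=\langle\alpha^z,e_\beta\rangle=0$. Thus $b$ vanishes at negative times, and $\tilde h(r)\tilde b(r)=1/(r+\beta)$ for $r>0$. In particular, $\tilde b$ has no zero on $(0,\infty)$. Changing the signs of $h$ and $b$ if necessary, we take $\tilde b>0$.

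With $a=b\pw{\delta}\in L^q$, the impact law \eqref{eq:marginal} reads $g(t)=\int a(s)b(s-t)ds$. Let $\varphi\ge0$ be smooth and compactly supported in $(0,\infty)$. The function $u=h*(\varphi'+\beta\varphi)$ is integrable and satisfies $b*u=\varphi$. Hence
\[
\int a\varphi\,dt=\int gu\,dt=\int\tilde u\,d\mu=\int\frac{\tilde\varphi}{\tilde b}\,d\mu.
\]
This is \eqref{eq:EL}, almost everywhere. It shows that $b$ has a positive decreasing version, which is then a factor of $g$. Theorem~\ref{thm:factor} determines $b$, and with it $h$ and $\Phi$. \qed

\section{Stationary optimization}\label{app:policy}

In this appendix we prove Theorem~\ref{thm:policy}. We identify a stationary process with its value at time zero, and $\|\cdot\|_p$ now denotes the norm on the probability space. Convolution with a finite measure on $[0,\infty)$ is bounded in this norm and preserves adaptedness. By Theorem~\ref{thm:factor}, the two cases in the definition of $c$ are $b\in L^1$ and $b\notin L^1$.

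For adapted $y\in L^p$, stationarity and conditioning give
\begin{equation}\label{eq:duality}
\E[\alpha_0(h*y)_0]=\E[z_0y_0].
\end{equation}
With $y^{(t)}=\int_0^tb(s)u_{-s}ds$, Eq.~\eqref{eq:cost} and stationarity give
\begin{equation}\label{eq:split}
p\,\E\int_0^TI_tu_t\,dt=\int_0^T\|y^{(t)}\|_p^p\,dt
+\int_0^\infty\Bigl\|\int_0^Tb(x+s)u_{-s}\,ds\Bigr\|_p^pdx.
\end{equation}

We also need a damped factor, $b_\varepsilon(s)=e^{-\varepsilon s}b(s)$, which is integrable. By \eqref{eq:psi}, $\psi(r+\varepsilon)-\psi(r)$ is the transform of a positive measure $\ell_\varepsilon$ of mass $\psi(\varepsilon)-\psi(0+)$, and this mass tends to zero with $\varepsilon$. Comparing transforms gives
\begin{equation}\label{eq:damped}
e_\beta=(h+e_\beta*\ell_\varepsilon)*b_\varepsilon.
\end{equation}

\subsection{Upper bound}

Let $\mathcal C(u)<\infty$, and put $y_\varepsilon=b_\varepsilon*u=\varepsilon\int_0^\infty e^{-\varepsilon t}y^{(t)}dt$. The upper limit of Abel means does not exceed that of Ces\`aro means. Jensen's inequality and \eqref{eq:split} therefore give
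\[
\limsup_{\varepsilon\downarrow0}\|y_\varepsilon\|_p^p\le p\,\mathcal C(u).
\]
Let $y$ be a weak limit point of $y_\varepsilon$ as $\varepsilon\downarrow0$. It is adapted and satisfies $\|y\|_p^p\le p\,\mathcal C(u)$. Applying \eqref{eq:damped} to $u$ gives $\pi=h*y$.

If $b\notin L^1$, boundedness of $\E y_\varepsilon=\tilde b(\varepsilon)\E u_0$ forces $\E u_0=0$, and so $\E y_0=0$. In both cases $c\,\E y_0=0$. By \eqref{eq:duality} and Young's inequality,
\begin{equation}\label{eq:upper}
J(u)\le\E[(z_0-c)y_0]-\frac1p\|y\|_p^p\le\frac1q\|z-c\|_q^q.
\end{equation}
The second inequality is an equality only at $y^\star=(z-c)\pw{1/\delta}$.

\subsection{Lower bound}

Let $y$ be adapted and differentiable in $p$th mean, and set $u=h*(\partial_t+\beta)y$. This rate is admissible, and its position is $h*y$. It suffices to find such processes $y$, converging to $y^\star$, for which $\mathcal C(u)=\|y\|_p^p/p$. By \eqref{eq:split}, we must show that $y^{(t)}\to y$ and that the last term of \eqref{eq:split} is $o(T)$.

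\paragraph{Integrable factor.}
Take $y=Ne_N*y^\star$, which tends to $y^\star$ as $N\to\infty$. Then $y^{(t)}\to b*u=y$. For every $R>0$, the last term of \eqref{eq:split} is at most
\[
\|u\|_p^p\int_0^\infty\Bigl(\int_x^{x+T}b\Bigr)^pdx
\le\|u\|_p^p\Bigl[R\,B(\infty)^p+T\,B(\infty)\Bigl(\int_R^\infty b\Bigr)^\delta\Bigr].
\]
Dividing by $T$, and letting $T\to\infty$ and then $R\to\infty$, shows that it is $o(T)$.

\paragraph{Nonintegrable factor.}
Take $y=(Ne_N-N^{-1}e_{1/N})*y^\star$. The choice of $c$ makes $y^\star$ centered, so the mean ergodic theorem gives $y\to y^\star$ as $N\to\infty$. We have $y=\partial_t\xi$, where $\xi=(N-N^{-1})\,e_N*e_{1/N}*y^\star$ is twice differentiable. Hence $u=\partial_tX$ for the stationary process $X=h*(\partial_t+\beta)\xi$.

A nonnegative nonincreasing function $f$ on $[s_1,s_2]$ is a mixture of indicators of intervals starting at $s_1$, with total weight at most $f(s_1)$. Therefore
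\begin{equation}\label{eq:abel}
\Bigl\|\int_{s_1}^{s_2}f(s)u_{-s}\,ds\Bigr\|_p\le2f(s_1)\|X\|_p.
\end{equation}
The norm inside the last term of \eqref{eq:split} is thus at most $2b(x)\|X\|_p$ for $x\ge1$, and at most $B(1)\|u\|_p+2b(1)\|X\|_p$ for $x<1$. Since $b\in L^p(1,\infty)$, that term is bounded in $T$.

Equation~\eqref{eq:abel} also shows that $y^{(t)}$ converges as $t\to\infty$. Its limit is that of its Abel means $b_\varepsilon*u$. Applying \eqref{eq:damped} to $(\partial_t+\beta)y$ gives
\[
b_\varepsilon*u=y-\ell_\varepsilon*(b_\varepsilon*y).
\]
The processes $b_\varepsilon*y$ are bounded in $L^p$, by \eqref{eq:abel} with $(y,\xi)$ in place of $(u,X)$. The mass of $\ell_\varepsilon$ tends to zero, so the limit is $y$.

In both cases $J(u)=\E[z_0y_0]-\|y\|_p^p/p$. Since $c\,\E y^\star_0=0$, this tends to $\|z-c\|_q^q/q$ as $N\to\infty$, which proves \eqref{eq:value}.

\subsection{Convergence of positions}

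Let $u_n$ be a maximizing sequence, and let $y_n$ be the associated processes in \eqref{eq:upper}. The middle expression in \eqref{eq:upper} is coercive, strictly concave, and weakly upper semicontinuous in $y$, and its values at $y_n$ tend to its maximum. Hence $y_n\to y^\star$ weakly, and then $\|y_n\|_p\to\|y^\star\|_p$. Uniform convexity of $L^p$ gives strong convergence. The positions $h*y_n$ therefore converge to \eqref{eq:policy}. \qed

\end{document}
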